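\documentclass[prl,amsmath,amssymb]{revtex4}

\newcommand{\bra}{\left\langle}
\newcommand{\ket}{\right\rangle}
\newcommand{\p}{\partial_t}
\newcommand{\e}{{\rm e}}
\newcommand{\Prob}{{\rm Prob}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\dtv}{d_{\rm TV}}

\begin{document}

\title{Lower bound on critical fluctuations of excitable elements\\
that rest together in a symmetric attractive network}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Fluctuations of collective interspike intervals are studied for $N$ noisy
active rotators on a weighted network with attractive coupling. It is assumed
that, with high probability, the elements leave a spike nearly in phase and
then all rest in a fixed arc for a time comparable to the interval $I$. For
symmetric coupling, the variance of the interval is proved to be at least of
order $\min\{TI^5/N,I^2\}$, where $T$ is the noise intensity, uniformly in the
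network and in the natural frequencies. The scaling found by Ohta and Sasa for
global coupling is therefore the best possible in this class. The optimal
prefactor is obtained for weak noise, bounded coupling, and forward motion in a
narrow arc. A directed network whose waiting time for a single spike violates
the bound by an arbitrarily large factor is also constructed.
\end{abstract}

\maketitle

A population of noisy elements can keep time better than any of its members.
How much precision can be gained by choosing the connections is a basic
question about collective rhythms, and it cannot be settled by solving models
one at a time. In equilibrium statistical mechanics, questions of this type are
answered by inequalities: the mean-field exponents bound those of a wide class
of ferromagnets \cite{ABF}. It is natural to seek a counterpart for collective
spikes.

Ohta and Sasa studied globally coupled excitable elements at a distance
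$\epsilon$ from a collective saddle-node bifurcation \cite{OS}. They found that
the mean interspike interval $I_*$ diverges as $\epsilon^{-\zeta}$ and that its
fluctuation intensity $\chi$ diverges as $\epsilon^{-\gamma}$, with $\zeta=1/2$
and $\gamma=5/2$, and they proposed an extension to structured networks. Their
law $\chi\propto I_*^5$ is well understood for a single effective variable
\cite{Reimann,Lindner,Iwata}. For general networks, the closest results are of
three kinds. First, the linear theory of phase-locked oscillators shows that no
network reduces phase diffusion below the $1/N$ law \cite{Masuda,Kori}, but it
does not treat excitability. Second, thermodynamic uncertainty relations bound
fluctuations by dissipation \cite{Barato,Gingrich}, and they have been applied
to limit cycles \cite{Santolin,Nagayama} and to excitable rotators
\cite{Tradeoff}. Since the dissipation per element and per spike stays finite
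at the bifurcation, they give the power $I_*^2$ rather than $I_*^5$. Third,
fluctuation-response inequalities relate critical exponents
\cite{Dechant,Tamano}, but they require the response of the network as an
input.

In this Letter, we prove that the law of Ref.~\cite{OS} is a {\it lower bound}
for every symmetric attractive network whose elements leave a spike nearly in
phase and then all rest together. The main result holds at finite noise and
finite size, allows arbitrary natural frequencies, and uses no reduction to a
collective variable. We also determine the optimal prefactor in a weak-noise
setting, and we show by an example that the symmetry of the coupling cannot be
dropped.

\paragraph{Model:}

We consider $N$ active rotators,
\begin{align}
\p\phi_i&=F_i(\phi)+\xi_i, \label{model}\\
F_i(\phi)&\equiv\omega_i-h_i\sin\phi_i-\sum_{j}K_{ij}\sin(\phi_i-\phi_j),
\end{align}
where $\xi_i\,dt=\sqrt{2T}\,dB_i$ with independent standard Brownian motions
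$B_i$. Throughout, $T>0$, $h_i\ge h>0$, and $K_{ij}\ge0$, while the $\omega_i$
are arbitrary. The network is called symmetric if $K_{ij}=K_{ji}$. The globally
coupled model of Refs.~\cite{Shinomoto,OS} has $\omega_i=\omega$, $h_i=h$, and
$K_{ij}=K/N$. We regard the phases as real numbers, and inequalities between
vectors are componentwise. The initial state may have any distribution
independent of the noise.

Let $Z\equiv N^{-1}\sum_j\e^{i\phi_j}$, and let $\theta(t)$ be the continuous
branch of $\arg Z$ that is closest to the mean phase at $t=0$. We define
$\hat I$ as the first time at which $\theta=3\pi/2$. (We set $\hat I=\infty$ if
this never happens or if $Z$ vanishes first.) When the clock is started at a
spike, $\theta(0)=-\pi/2$, this is the interspike interval of Ref.~\cite{OS},
and $I_*\equiv\langle\hat I\rangle$ and $\chi\equiv N\,\Var\,\hat I$.

A single element near its saddle-node bifurcation spends most of its time near
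$\phi=\pi/2$. We therefore introduce the resting arc
$A\equiv[3\pi/8,5\pi/8]$. A trajectory is called {\it $\tau$-quiescent} if, for
all $i$ and $j$,
\begin{align}
&\phi_i(0)\le 3\pi/8, \nonumber\\
&\phi_i(t)\le5\pi/8,\quad |\phi_i(t)-\phi_j(t)|\le\pi/2
&& (0\le t\le\tau), \label{quiet}\\
&\phi_i(t)\in A && (\tau\le t\le6\tau). \nonumber
\end{align}
The system is called $\tau$-quiescent if this event has probability at least
$0.99$. This condition replaces the assumption $|\phi_i-\theta|\ll1$ of
Ref.~\cite{OS}. It allows phase differences of order one, and it puts no
restriction on the relaxation times of the network.

\paragraph{Preliminary:}

We first recall the case to be compared with. For global coupling with
$\omega=1$ and a synchronized initial state, the limit $K\to\infty$ gives
\begin{equation}
\p\theta=1-h\sin\theta+\eta,\qquad
\bra\eta(t)\eta(t')\ket=2(T/N)\delta(t-t').
\label{reduced}
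\end{equation}
When $\epsilon=1-h\ge0$ and $T/N$ are small, it is known that
\cite{OS,Reimann,Lindner}
\begin{equation}
I_*\asymp\min\{\epsilon^{-1/2},(N/T)^{1/3}\},\qquad
\Var\,\hat I\asymp TI_*^5/N,
\label{bench}
\end{equation}
where $\asymp$ denotes equality up to constant factors. This system is
$\tau$-quiescent when $\tau$ is a small fixed multiple of $I_*$. Our main result
states that no symmetric network with the same property does better.

\medskip
\noindent{\bf Theorem 1.} {\it Suppose that the system is $\tau$-quiescent, and
set
\begin{equation}
\Delta\equiv\frac{221N}{Th^2\tau^3},\qquad
\delta\equiv\frac{\tau}{4\sqrt{\Delta+7}}.
\label{delta}
\end{equation}
If the network is symmetric, then
\begin{equation}
\Prob(t_0\le\hat I<t_0+\delta)\le0.9\quad\text{for every }t_0.
\label{spread}
\end{equation}
In particular, with a universal constant $c>0$,
\begin{equation}
\Var\,\hat I\ge\frac{\delta^2}{40}
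\ge c\,\min\left\{\frac{Th^2\tau^5}{N},\ \tau^2\right\}.
\label{main}
\end{equation}
If $\Delta\le1$, the same conclusions hold without symmetry.}
\medskip

Note that (\ref{spread}) bounds the width of the bulk of the distribution, so
that (\ref{main}) is not an effect of rare events.

To interpret the theorem, consider a family of systems that are
$\tau$-quiescent with $\tau\asymp I_*$ and have $h$ bounded away from zero. If
the relative fluctuation of $\hat I$ tends to zero, then $\Delta\to\infty$,
that is,
\begin{equation}
I_*\ll(N/T)^{1/3}.
\end{equation}
Thus the critical interval of the globally coupled model limits regular spiking
in every such family, symmetric or not. If the networks are symmetric, we
further obtain $\chi\ge c'TI_*^5$ with a constant $c'>0$. Whenever
$I_*\asymp\epsilon^{-\zeta}$ and $\chi/T\asymp\epsilon^{-\gamma}$ along the
family, it follows that
\begin{equation}
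\gamma\ge5\zeta .
\label{exponents}
\end{equation}
The exponents of Ref.~\cite{OS} give equality.

The constant in (\ref{main}) is far from optimal, but the best one can be found
for weak noise. Fix a network and a nonrandom initial state. Suppose that the
noiseless solution $\bar\phi$ has $\hat I=I<\infty$ and $\p\theta>0$ at $t=I$.
As $T\to0$, the variable $(\hat I-I)/\sqrt T$ then converges in law to a
centered Gaussian \cite{FW}. We denote the variance of this limit by $V$, and we
define the weak-noise fluctuation intensity as $\chi_0\equiv NTV$.

\medskip
\noindent{\bf Theorem 2.} {\it In this setting, let the network be symmetric
with $\sum_jK_{ij}\le K$ for all $i$. Suppose that $|\bar\phi_i-\pi/2|\le a$
and $\p\bar\phi_i\ge0$ for all $i$ on a subinterval of $[0,I]$ of length $L$,
where $a<\pi/2$ and $h_a\equiv h\cos a-2aK>0$. Then}
\begin{equation}
\chi_0\ge\frac{3h_a^2}{16\pi^4}\,TL^5 .
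\label{sharp}
\end{equation}

For the globally coupled model with $\omega=K=1$, $h<1$, and
$\phi_i(0)=-\pi/2$, one has $I=2\pi/\sqrt{1-h^2}$ and
\begin{equation}
\chi_0=2T\int_0^{2\pi}\frac{d\theta}{(1-h\sin\theta)^3}
=\frac{2+h^2}{16\pi^4}\,TI^5 .
\end{equation}
The choice $a=I^{-1/2}$ permits $L=I-O(\sqrt I)$. Hence the ratio of the two
sides of (\ref{sharp}) tends to one as $h\to1$, and the prefactor is optimal.

Finally, (\ref{spread}) can fail for directed networks when $\Delta$ is large.

\medskip
\noindent{\bf Theorem 3.} {\it For every $\tau>0$ there is a constant $C$ with
the following property. For arbitrarily large $N$, and for all sufficiently
small $T$ depending on $\tau$ and $N$, there is a directed network with
$h_i\ge1$, started from $\phi_i(0)=3\pi/8$, which is $\tau$-quiescent and whose
$\hat I$ lies with probability at least $0.99$ in an interval of length}
\begin{equation}
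C\,(T\log N)^{1/2}N^{-3/4}.
\label{directed}
\end{equation}

For comparison, $\delta$ is of order $(T/N)^{1/2}$ in this regime.

\paragraph{Theory:}

The idea behind Theorem 1 is as follows. Because the force on each element is
convex on the resting arc, an additional force of order $\tau^{-2}$ per element
suffices to return the network from a later stage of its rest to an earlier
one. The noise supplies such a force at a cost of order $\Delta$ in the
logarithm of the probability. For a symmetric network, detailed balance then
limits the entropy produced during the rest to order $\Delta$, which is much
less than the entropy produced in a spike when $\tau$ is large. Such a process
cannot resolve times shorter than about $\tau/\sqrt\Delta$. We carry out this
argument in five steps.

{\it Step 1: reduction to a time shift.}
Let $\rho_t$ be the law of $\phi(t)$, and let $\dtv\in[0,1]$ denote the total
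variation distance. Take $\tau\le s<s'\le6\tau$ and $J=[t_0,t_0+s'-s)$. On a
quiescent trajectory, $Z\ne0$ and $\theta$ lies between the smallest and the
largest phase up to time $6\tau$. Hence $\hat I=s+\hat I_s=s'+\hat I_{s'}$,
where $\hat I_s$ is $\hat I$ evaluated for the trajectory $\phi(s+\cdot)$. Put
$f(y)=\Prob(s+\hat I\in J\,|\,\phi(0)=y)$. By the Markov property,
$\Prob(\hat I\in J)$ is within $0.01$ of $\int f\,d\rho_s$, and
$\Prob(\hat I\in J+s'-s)$ is within $0.01$ of $\int f\,d\rho_{s'}$. The two
events are disjoint, so
\begin{equation}
\Prob(\hat I\in J)\le0.51+\tfrac12\dtv(\rho_s,\rho_{s'}).
\label{shift}
\end{equation}

{\it Step 2: interpolation between two solutions.}
On the convex set ${\cal C}=\{\phi:\max_{i,j}|\phi_i-\phi_j|\le\pi/2\}$, we
have $\partial F_i/\partial\phi_j\ge0$ for $j\ne i$. Thus, with a constant
$C_F$ depending on the network,
\begin{equation}
F_i(x)-F_i(y)\le C_F\sum_j(x_j-y_j)_+
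\qquad(x,y\in{\cal C},\ x_i\ge y_i).
\label{coop}
\end{equation}
By Gronwall's inequality for $\sum_j(x_j-y_j)_+$, two solutions with the same
noise keep their order as long as both stay in ${\cal C}$.

Let $X$ and $X^+$ be two solutions of (\ref{model}) with the same noise. Let
$E$ be the event that $X\le X^+$ and that both lie in $A^N$ throughout
$[\tau,2\tau]$. On this interval, we define $\psi$ by
\begin{equation}
\e^{-\psi_i}=(1-\lambda)\e^{-X_i}+\lambda\,\e^{-X_i^+},\qquad
\lambda(t)=\cos^2\frac{\pi(t-\tau)}{2\tau}.
\label{psi}
\end{equation}
The noise cancels in $d\equiv X^+-X$. Hence $d$ is continuously differentiable,
and so is $v\equiv\psi-X$, because $v_i=-\log(1-\lambda+\lambda\e^{-d_i})$. On
$E$ we have $0\le v_i\le d_i\le\pi/4$, $v(\tau)=d(\tau)$, and $v(2\tau)=0$. We
claim that, on $E$,
\begin{equation}
\p v_i\ge F_i(X+v)-F_i(X)-g,\qquad g\equiv\frac{21}{h\tau^2}.
\label{super}
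\end{equation}

To prove this, set $\alpha_i=\lambda\e^{v_i-d_i}$ and
$b_i=\e^{v_i}(1-\e^{-d_i})$. Then $1-\alpha_i=(1-\lambda)\e^{v_i}$, and
differentiation gives
\begin{equation}
\p v_i=(1-\alpha_i)F_i(X)+\alpha_iF_i(X^+)-F_i(X)+b_i\,\p\lambda .
\label{dv}
\end{equation}
Next, with $\Gamma(y)\equiv-\sin(\log y)$, we write
\begin{equation}
F_i(\phi)=\omega_i+h_i\Gamma(\e^{\phi_i})
+\sum_jK_{ij}\Gamma(\e^{\phi_i-\phi_j}).
\end{equation}
The reason for the choice (\ref{psi}) is that every argument of $\Gamma$ in
$F_i$ is interpolated with the same weight:
\begin{align}
\e^{\psi_i}&=(1-\alpha_i)\e^{X_i}+\alpha_i\e^{X_i^+},\\
\e^{\psi_i-\psi_j}&=(1-\alpha_i)\e^{X_i-X_j}+\alpha_i\e^{X_i^+-X_j^+}.
\end{align}
We have $\Gamma''(\e^x)=\e^{-2x}(\sin x+\cos x)$. This is nonnegative for
$|x|\le\pi/4$, and it is at least $0.54\,\e^{-2X_i^+}$ for
$x\in[X_i,X_i^+]\subset A$. Using convexity for the coupling terms and the
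latter bound for the term with $h_i$, we obtain
\begin{align}
(1-\alpha_i)F_i(X)+\alpha_iF_i(X^+)-F_i(\psi)
&\ge0.27\,h\,\alpha_i(1-\alpha_i)(1-\e^{-d_i})^2\nonumber\\
&=0.27\,h\,\e^{-d_i}\lambda(1-\lambda)b_i^2\nonumber\\
&\ge0.12\,h\,\lambda(1-\lambda)b_i^2 .
\end{align}
Since $\p\lambda=-(\pi/\tau)\sqrt{\lambda(1-\lambda)}$, completing the square
yields
\begin{equation}
0.12\,h\,\lambda(1-\lambda)b_i^2+b_i\,\p\lambda
\ge-\frac{\pi^2}{0.48\,h\tau^2}\ge-g .
\end{equation}
Together with (\ref{dv}), this proves (\ref{super}). Neither $K_{ij}$ nor
$\omega_i$ appears in $g$. The computation is a nonlinear analogue of the IMS
localization formula for Schr\"odinger operators \cite{Simon}.

{\it Step 3: a small force that joins the two solutions.}
We construct a nonanticipating force $u$, vanishing on $[0,\tau]$ and
satisfying $0\le u_i\le g$ on $[\tau,2\tau]$, such that the solution of
\begin{equation}
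\p Y=F(Y)-u+\xi,\qquad Y(0)=X^+(0),
\label{Y}
\end{equation}
satisfies $Y(2\tau)=X(2\tau)$ on $E$. Let $w\ge0$ solve the reflected equation
\begin{equation}
\p w_i=F_i(X+w)-F_i(X)-g+r_i,\qquad w_i(\tau)=(d_i(\tau))_+,
\label{w}
\end{equation}
where $r_i\ge0$, and $r_i=0$ whenever $w_i>0$. Both $F$ and the one-dimensional
Skorokhod reflection map are Lipschitz continuous. Picard iteration therefore
gives a unique solution, which is nonanticipating and Lipschitz in time. We set
$u_i=(g-r_i)_+$.

Suppose that $E$ occurs, and put $m=\sum_i(w_i-v_i)_+$, so that $m(\tau)=0$. As
long as $m\le\pi/4$, both $X+w$ and $X+v$ lie in ${\cal C}$. If $w_i>v_i$, then
$r_i=0$, and (\ref{coop}), (\ref{super}), and (\ref{w}) give
$\p(w_i-v_i)\le C_Fm$. Gronwall's inequality shows that $m$ remains zero. Thus
$0\le w\le v$, and $w(2\tau)=0$. Moreover, at almost every time with $w_i=0$ we
have $\p w_i=0$, and hence $g-r_i=F_i(X+w)-F_i(X)\ge0$. It follows that
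$u_i=g-r_i$ almost everywhere. Therefore $Y=X+w$ on $[\tau,2\tau]$, as
required.

We now choose $X^+(t)=\phi(4\tau+t)$. We let $X$ start from an independent copy
of $\phi(0)$ and be driven by the noise of $X^+$, whose Brownian motion we again
call $B$. Then $X$ has the law of $\phi$ and is independent of $X^+(0)$. If both
$\phi$ and $X$ are quiescent, then $X(0)\le X^+(0)$, and both solutions stay in
${\cal C}$ on $[0,2\tau]$. Their order is preserved, so $E$ occurs. Hence
$\Prob(E)\ge0.98$.

The force is removed by a change of measure, as in Ref.~\cite{ATW}. Define
\begin{equation}
M=\exp\left(\frac{1}{\sqrt{2T}}\int_0^{2\tau}u\cdot dB
-\frac{1}{4T}\int_0^{2\tau}|u|^2dt\right).
\end{equation}
By Girsanov's theorem, for every nonnegative measurable $f$,
\begin{equation}
\bra Mf(Y(2\tau))\,\middle|\,X^+(0)=y\ket=(P_{2\tau}f)(y),
\label{girsanov}
\end{equation}
where $P_t$ is the transition semigroup of (\ref{model}). Since
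$\int|u|^2dt/(2T)\le Ng^2\tau/(2T)\le\Delta$, we also have
\begin{equation}
\bra-\log M\ket\le\Delta/2,\qquad \bra M^{-1}\ket\le\e^{\Delta}.
\label{cost}
\end{equation}

Symmetry has not been used so far. Under the measure weighted by $M$, the law
of $Y(2\tau)$ is $\rho_{6\tau}$. Pinsker's inequality and (\ref{cost}) thus give
$\dtv(\rho_{2\tau},\rho_{6\tau})\le0.02+\sqrt\Delta/2$. If $\Delta\le1$,
(\ref{shift}) bounds the probability of every interval of length $4\tau$ by
$0.77$. Since $\delta<4\tau$, this proves (\ref{spread}) for all networks with
$\Delta\le1$.

{\it Step 4: dissipation during the rest.}
From now on the network is symmetric. Then $F=-\nabla H$ on $\mathbb{R}^N$, with
\begin{equation}
H=-\sum_i(\omega_i\phi_i+h_i\cos\phi_i)
-\frac12\sum_{i,j}K_{ij}\cos(\phi_i-\phi_j),
\end{equation}
and $P_t$ is symmetric with respect to the $\sigma$-finite measure
$d\mu=\e^{-H/T}d\phi$. For $t>0$ the density $q_t\equiv d\rho_t/d\mu$ exists,
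and $q_{t+s}=P_sq_t$. The decrease of $\log q_t(\phi(t))$ is the entropy
produced along a trajectory. We bound it in terms of quantiles, so that
nonquiescent trajectories need no control.

Choose $\ell>0$ such that
\begin{equation}
\rho_{2\tau}(q_{2\tau}>\ell)\le\tfrac14\le\rho_{2\tau}(q_{2\tau}\ge\ell).
\label{quantile}
\end{equation}
Let $E'$ be the event that $E$ occurs and $M\ge\e^{-\Delta}/100$. By
(\ref{cost}) and Markov's inequality, $E'$ fails with probability at most
$0.03$. Applying Markov's inequality once more, we find that
$\Prob(E'\,|\,X^+(0)=y)\ge7/8$ for all $y$ outside a set of
$\rho_{4\tau}$-measure at most $0.24$. Because $X$ is independent of $X^+(0)$,
the event $q_{2\tau}(X(2\tau))\ge\ell$ has conditional probability at least
$1/4$. For such $y$, it therefore occurs together with $E'$ with conditional
probability at least $1/8$. Equation (\ref{girsanov}) with $f=q_{2\tau}$ then
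gives $q_{4\tau}(y)\ge\ell\e^{-\Delta}/800$.

Put $\Delta'=\Delta+7$ and $S=\{q_{4\tau}\ge\ell\e^{-\Delta'}\}$. Since
$\e^7>800$ and $\int q_{4\tau}\,d\mu=1$, we have shown that
\begin{equation}
\rho_{4\tau}(S)\ge0.76,\qquad \mu(S)\le\e^{\Delta'}/\ell .
\label{S}
\end{equation}

{\it Step 5: from dissipation to time resolution.}
We use a theorem of Liskevich and Perelmuter \cite{LP,Haase}: for $1<p<\infty$,
a symmetric sub-Markov semigroup on a $\sigma$-finite measure space extends to a
holomorphic semigroup of contractions on $L^p$ in the sector
$|\arg t|<\arcsin(2\sqrt{p-1}/p)$. We take $1/p=1-1/\Delta'$. Cauchy's estimate
on the largest disc around $t$ in this sector gives
\begin{equation}
\|\p P_t\|_{p\to p}\le\frac{p}{2t\sqrt{p-1}}
=\frac{\Delta'}{2t\sqrt{\Delta'-1}}\le\frac{0.55\sqrt{\Delta'}}{t}.
\label{analytic}
\end{equation}
Let $k$ be equal to $q_{2\tau}$ where $q_{2\tau}\le\ell$, and to zero elsewhere.
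Then $\|k\|_p\le\ell^{1/\Delta'}$. By (\ref{quantile}), the remainder
$q_{2\tau}-k\ge0$ has mass at most $1/4$, and this mass is conserved by $P_t$.
H\"older's inequality, (\ref{S}), and (\ref{analytic}) now yield
\begin{align}
\dtv(\rho_{4\tau},\rho_{4\tau+\delta})
&=\int(q_{4\tau}-q_{4\tau+\delta})_+\,d\mu\nonumber\\
&\le0.24+0.25+\mu(S)^{1/\Delta'}\|P_{2\tau}k-P_{2\tau+\delta}k\|_p\nonumber\\
&\le0.49+\e\,\frac{0.55\sqrt{\Delta'}\,\delta}{2\tau}\le0.74 .
\end{align}
Substitution into (\ref{shift}) gives (\ref{spread}). By (\ref{spread}),
$\hat I$ differs from any given number by at least $\delta/2$ with probability
at least $0.1$. This implies (\ref{main}) and completes the proof of Theorem 1.

We turn to Theorem 2. Let ${\cal J}(t)$ be the Jacobian matrix of $F$ at
$\bar\phi(t)$, and let $\Phi(t,t')$ be its propagator. To first order in the
noise, $\hat I-I=-\int_0^Iz\cdot\xi\,dt$, where
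$z(t)=\Phi(I,t)^{\sf T}\nabla\theta/\p\theta$ and the derivatives of $\theta$
are evaluated at the crossing. From here on, $v\equiv\p\bar\phi$ denotes the
velocity. It obeys $\p v={\cal J}v$, so $z\cdot v=1$ at all times. With the
root-mean-square speed $s\equiv|v|/\sqrt N>0$, we obtain
\begin{equation}
\chi_0=2NT\int_0^I|z|^2dt\ge2T\int_0^I\frac{dt}{s^2}.
\label{cs}
\end{equation}

It remains to bound the speed. Since ${\cal J}$ is symmetric, the logarithmic
convexity argument of Ref.~\cite{AN} gives
\begin{equation}
\p^2\log s=\frac{v\cdot(\p{\cal J})v}{|v|^2}
+2\,\frac{|v|^2|{\cal J}v|^2-(v\cdot{\cal J}v)^2}{|v|^4}
\ge\frac{v\cdot(\p{\cal J})v}{|v|^2}.
\end{equation}
On the subinterval in the theorem, $v_i\ge0$, so
$|v_i-v_j|^3\le v_i^3+v_j^3$. Also $|\sin(\bar\phi_i-\bar\phi_j)|\le2a$.
Consequently,
\begin{align}
v\cdot(\p{\cal J})v&=\sum_ih_iv_i^3\sin\bar\phi_i
+\frac12\sum_{i,j}K_{ij}(v_i-v_j)^3\sin(\bar\phi_i-\bar\phi_j)\nonumber\\
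&\ge h_a\sum_iv_i^3\ge h_a\frac{|v|^3}{\sqrt N},
\end{align}
and hence $\p^2\log s\ge h_as$. Measure $t$ from the beginning of the
subinterval. The function
\begin{equation}
s_0(t)=\frac{2\pi^2}{h_aL^2\sin^2(\pi t/L)}
\end{equation}
satisfies $\p^2\log s_0=h_as_0$ and diverges at both ends. As in Ahlfors' proof
of the Schwarz lemma \cite{Ahlfors}, $\log(s/s_0)$ cannot have a positive
maximum, because its second derivative there would be at least $h_a(s-s_0)>0$.
Thus $s\le s_0$. Inserting this into (\ref{cs}) and using
$\int_0^L\sin^4(\pi t/L)\,dt=3L/8$, we arrive at (\ref{sharp}).

\paragraph{Example:}

We now prove Theorem 3. A directed chain can carry a sharp front while all its
elements remain in $A$. Its delay is precise for the same reason that a sum of
many exponential waiting times is precise \cite{Aldous}. We analyze this front
and then let it trigger a collective spike. Below, $c$ and $C$ are positive
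constants depending only on $\tau$, and $n$ is large.

Put $I=7\tau$, $\kappa=n/I$, $\phi_{\rm r}=7\pi/16$, $\beta=\pi/16$, and
$f(x)=\sin\phi_{\rm r}-\sin x$. We first consider the noiseless chain
\begin{equation}
\p\phi_i=f(\phi_i)+\kappa\sin(\phi_{i-1}-\phi_i),\qquad 1\le i\le n,
\label{chain}
\end{equation}
with $\phi_0\equiv\phi_{\rm r}$ and $\phi_i(0)=\phi_{\rm r}-\beta=3\pi/8$. Let
$D_i=\phi_{i-1}-\phi_i$, $\sigma_i=\sin D_i$, and $\sigma_0=0$. The equation
\begin{equation}
\p D_i=f(\phi_{i-1})-f(\phi_i)+\kappa(\sigma_{i-1}-\sigma_i)
\end{equation}
preserves $D_i\ge0$. Hence each $\phi_i$ with $i\ge1$ increases strictly and
stays below $\phi_{\rm r}$, and $\sum_iD_i\le\beta$.

We begin by showing that the nonlinearity of the coupling has little effect.
Define $U=\sum_i(1-\cos D_i)$, $W^2=\sum_i(\sigma_i-\sigma_{i-1})^2$, and
$\sigma=\max_i\sigma_i$. Since $f$ is decreasing in this range, summation by
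parts gives $\p U\le-\kappa W^2/2$. Moreover,
$U\le\sum_i\sigma_i^2\le\beta\sigma$ and
$\sigma^2\le\sum_i|\sigma_i^2-\sigma_{i-1}^2|\le2W\sqrt{\beta\sigma}$. It
follows that
\begin{equation}
\p U\le-\frac{\kappa\sigma^3}{8\beta}\le-\frac{\kappa U^3}{8\beta^4}.
\end{equation}
Thus $U(t)\le C(\kappa t)^{-1/2}$ and
$\kappa\int_t^{2t}\sigma^3dt'\le C(\kappa t)^{-1/2}$. H\"older's inequality
gives $\kappa\int_t^{2t}\sigma^2dt'\le C$. Summing over dyadic intervals above
$1/\kappa$, we obtain
\begin{equation}
\kappa\int_0^{2I}\sigma^2dt\le C\log n .
\label{defect}
\end{equation}

Both $y_i\equiv\phi_{\rm r}-\phi_i$ and the linearization of (\ref{chain}) obey
equations of the form
\begin{equation}
\p x_i=-k_i(t)x_i+\kappa_i(t)(x_{i-1}-x_i),\qquad x_0=0 .
\end{equation}
The coefficients $(k_i,\kappa_i)$ are $(f(\phi_i)/y_i,\ \kappa\sigma_i/D_i)$ in
the first case and $(\cos\phi_i,\ \kappa\cos D_i)$ in the second. In both
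cases, $0\le k_i\le1$ and $\kappa(1-\sigma^2)\le\kappa_i\le\kappa$. The
propagator $G_j(t,t')=\partial x_n(t)/\partial x_j(t')$ is therefore given by a
random walk. The walker starts from $n$ at time $t$, runs backward in time,
steps down at rate $\kappa_i$, and is killed at rate $k_i$. Then $G_j(t,t')$ is
the probability that it is alive at $j$ at time $t'$.

Ignore the killing, and continue the walk at rate $\kappa$ from site $0$
onward. By thinning, its number of steps lies between $\Pi_0$ and
$\Pi_0+\Pi_1$, where $\Pi_0$ and $\Pi_1$ are independent Poisson variables with
means $\kappa\int_{t'}^t(1-\sigma^2)$ and $\kappa\int_{t'}^t\sigma^2$. The
largest atom of $\Pi_0$ is at most $C[\kappa(t-t')]^{-1/2}$. Conditioning on
$\Pi_1$ and using (\ref{defect}), we find
$\max_jG_j\le C[\kappa(t-t')]^{-1/2}\log n$. Since $\sum_jG_j\le1$,
\begin{equation}
\int_0^t\sum_jG_j(t,t')^2\,dt'\le C\,\frac{\log n}{\sqrt n}\qquad(t\le2I).
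\label{noise}
\end{equation}

The same representation locates the front. Taking $t'=0$, we have
\begin{equation}
\beta\e^{-t}\,\Prob(\Pi_0+\Pi_1<n)\le y_n(t)\le\beta\,\Prob(\Pi_0<n).
\end{equation}
At $t=I$, the sum $\Pi_0+\Pi_1$ is Poisson with mean $n$, so
$y_n(I)\ge\beta\e^{-I}/3$. At $t=I(1+b/\sqrt n)$, Chebyshev's inequality and
(\ref{defect}) give $y_n\le8\beta/b^2$ for fixed $b$ and large $n$. We choose
$b^2=48\e^{I}$. The mean value theorem then provides a time $t_*\in[I,2I]$ at
which
\begin{equation}
\p\phi_n(t_*)\ge c\sqrt n .
\label{slope}
\end{equation}

Set $\vartheta=\phi_n(t_*)$, add the noise to (\ref{chain}), and let $\hat t$ be
the first time at which $\phi_n=\vartheta$. As $T\to0$, the variable
$(\hat t-t_*)/\sqrt T$ converges in law to a centered Gaussian \cite{FW}. By
(\ref{noise}) and (\ref{slope}), its variance satisfies
\begin{equation}
\frac{2}{[\p\phi_n(t_*)]^2}\int_0^{t_*}\sum_jG_j(t_*,t')^2\,dt'
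\le C\,\frac{\log n}{n^{3/2}} .
\end{equation}
Hence, for all sufficiently small $T$, the following hold together with
probability at least $0.995$. First, $|\hat t-t_*|<C(T\log n)^{1/2}n^{-3/4}<\tau$.
Second, the chain stays in $(\pi/4,\pi/2)$ up to time $3I$, and in the interior
of $A$ during $[\tau,3I]$. We fix such a $T$.

It remains to realize the boundary condition and the spike by elements of the
form (\ref{model}). We add three kinds of elements, all started from $3\pi/8$
and each subject to its own noise. The limits below are in probability, with
$n$ and $T$ fixed.

The {\it source} $\phi_0$ has the force $\Lambda f(\phi_0)$. As
$\Lambda\to\infty$, it stays within $o(1)$ of $[3\pi/8,\phi_{\rm r}]$ and
converges to $\phi_{\rm r}$ uniformly away from $t=0$. The chain then converges
uniformly on $[0,3I]$ to the one analyzed above.

The {\it trigger} $x$ has the force
\begin{equation}
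\Lambda\left[R(\vartheta)-\sin x-0.01\sin(x-\phi_n)\right],\qquad
R(y)\equiv|1+0.01\e^{iy}| .
\end{equation}
The two sines add up to a sinusoid in $x$ of amplitude $R(\phi_n)$, and $R$ is
strictly decreasing on $(0,\pi)$. The bracket is always at least $0.05$ on
$[0,3\pi/8]\cup[5\pi/8,2\pi]$. When $\phi_n<\vartheta$, it has a nondegenerate
stable zero in the interior of $A$. When $\phi_n>\vartheta$, it is positive
everywhere. Now fix a small $\eta>0$. Up to time $\hat t-\eta$, the phase
$\phi_n$ is bounded away from $\vartheta$, so for large $\Lambda$ the trigger
moves to the stable zero and follows it. Because $\phi_n$ has its own Brownian
noise, it almost surely exceeds $\vartheta$ on an open subinterval of
$(\hat t,\hat t+\eta)$, by the end of which the trigger has passed $2\pi$. Thus
the first passage times of $x$ to $5\pi/8$ and to $2\pi$ both converge to
$\hat t$.

Finally, there are $3(n+2)$ {\it followers}, so that $N=4(n+2)$. A follower
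$\phi$ has the force $1-\sin\phi-\Lambda'\sin(\phi-x)$. As $\Lambda'\to\infty$
with $\Lambda$ fixed, the followers converge to $x$ uniformly on $[0,3I]$. Then
$|Z-\frac34\e^{ix}|\le\frac14+o(1)$, which implies $Z\ne0$ and
$|\theta-x|<\pi/4$. Therefore $\hat I$ lies between the two passage times of the
trigger.

Taking first $\Lambda$ and then $\Lambda'$ large, we obtain a network for which
(\ref{quiet}) holds and $\hat I$ lies in an interval of length
(\ref{directed}), with probability at least $0.99$. This proves Theorem 3.

\paragraph{Concluding remarks:}

We have shown that the critical fluctuations of the globally coupled model are
the smallest possible, up to a constant factor, among symmetric attractive
networks that are quiescent for a fixed fraction of the interval. Two properties
are responsible. Convexity of the force on the resting arc limits regular
spiking to intervals shorter than $(N/T)^{1/3}$, with or without symmetry.
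Symmetry then enforces the fifth power of the interval at shorter times.

The scope of these results should be kept in mind. Condition (\ref{quiet})
concerns every element. If $N\to\infty$ at fixed $T$ with bounded forces, a few
elements leave the arc by chance, and Theorem 1 does not apply to that order of
limits. In particular, (\ref{exponents}) is a statement about families in which
the noise is weak enough, or the coupling strong enough, for quiescence to hold.
We have not determined how many exceptional elements can be tolerated.

The example, for its part, concerns one waiting time measured from the edge of
the resting arc, and it uses elements with very large parameters. It remains
open whether a directed network can sustain the same gain in a periodic spike
train, and whether the power $N^{-3/4}$ in (\ref{directed}) is the best
possible.

\begin{thebibliography}{99}

\bibitem{ABF} M. Aizenman, D. J. Barsky, and R. Fern\'andez,
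J. Stat. Phys. {\bf 47}, 343 (1987).

\bibitem{OS} H. Ohta and S. Sasa, {\it Critical phenomena in globally coupled
excitable elements}, Phys. Rev. E {\bf 78}, 065101(R) (2008).

\bibitem{Reimann} P. Reimann, C. Van den Broeck, H. Linke, P. H\"anggi,
J. M. Rubi, and A. P\'erez-Madrid, Phys. Rev. Lett. {\bf 87}, 010602 (2001).

\bibitem{Lindner} B. Lindner, A. Longtin, and A. Bulsara,
Neural Comput. {\bf 15}, 1761 (2003).

\bibitem{Iwata} M. Iwata and S. Sasa, {\it Theoretical analysis for critical
fluctuations of relaxation trajectory near a saddle-node bifurcation},
arXiv:1002.4239.

\bibitem{Masuda} N. Masuda, Y. Kawamura, and H. Kori,
New J. Phys. {\bf 12}, 093007 (2010).

\bibitem{Kori} H. Kori, Y. Kawamura, and N. Masuda,
J. Theor. Biol. {\bf 297}, 61 (2012); arXiv:1108.4790.

\bibitem{Barato} A. C. Barato and U. Seifert,
Phys. Rev. Lett. {\bf 114}, 158101 (2015).

\bibitem{Gingrich} T. R. Gingrich and J. M. Horowitz,
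Phys. Rev. Lett. {\bf 119}, 170601 (2017).

\bibitem{Santolin} D. Santolin and G. Falasco, {\it Dissipation bounds the
coherence of stochastic limit cycles}, arXiv:2501.18469.

\bibitem{Nagayama} R. Nagayama and S. Ito, {\it Duality between
dissipation-coherence trade-off and thermodynamic speed limit based on
thermodynamic uncertainty relation for stochastic limit cycles},
arXiv:2509.06421.

\bibitem{Tradeoff} {\it Trade-off between coherence and dissipation for
excitable phase oscillators}, arXiv:2412.16603.

\bibitem{Dechant} A. Dechant and S. Sasa,
Proc. Natl. Acad. Sci. USA {\bf 117}, 6430 (2020).

\bibitem{Tamano} K. Tamano and K. Saito, {\it Universal criticality of entropy
production in chemical reaction networks}, arXiv:2605.03192.

\bibitem{Shinomoto} S. Shinomoto and Y. Kuramoto,
Prog. Theor. Phys. {\bf 75}, 1105 (1986).

\bibitem{FW} M. I. Freidlin and A. D. Wentzell, {\it Random Perturbations of
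Dynamical Systems} (Springer, New York, 1984), Chap. 2. We use the fact that
$(\phi-\bar\phi)/\sqrt T$ converges in probability, uniformly on bounded time
intervals, to the solution of the linearized equation, together with the
resulting expansion of a transversal first crossing time.

\bibitem{Simon} B. Simon, Ann. Inst. H. Poincar\'e A {\bf 38}, 295 (1983).

\bibitem{ATW} M. Arnaudon, A. Thalmaier, and F.-Y. Wang,
Bull. Sci. Math. {\bf 130}, 223 (2006).

\bibitem{LP} V. A. Liskevich and M. A. Perelmuter,
Proc. Amer. Math. Soc. {\bf 123}, 1097 (1995).

\bibitem{Haase} M. Haase, {\it Form inequalities for symmetric contraction
semigroups}, arXiv:1503.02895, Sec. 6.

\bibitem{AN} S. Agmon and L. Nirenberg,
Commun. Pure Appl. Math. {\bf 20}, 207 (1967).

\bibitem{Ahlfors} L. V. Ahlfors, Trans. Amer. Math. Soc. {\bf 43}, 359 (1938).

\bibitem{Aldous} D. Aldous and L. Shepp, Stochastic Models {\bf 3}, 467 (1987).

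\end{thebibliography}

\end{document}
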